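# No Formula Defines Possible-Worlds Equivalence on Countable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defining formula for a process equivalence holds of exactly the pairs of equivalent processes. Lange, Lozes and Vargas Guzmán gave such formulas for most of the linear-time branching-time spectrum, in a higher-order higher-dimensional μ-calculus. They expected possible-worlds equivalence to be a routine addition.

We show that on countable transition systems with at least two actions this equivalence has no defining formula of any order or dimension, and that infinitely many formulas do not help. For every countable process $Q$ with uncountably many possible worlds we construct two countable processes which satisfy the same formulas when paired with $Q$, although only one of them is equivalent to $Q$. For finite $Q$ the hypothesis is exact: the least order of a one-dimensional formula characterising $Q$ is 0 if $Q$ has finitely many worlds, and 1 if it has countably infinitely many. On image-finite systems we give a defining formula of order 2. On finite systems we show that the equivalence is EXPTIME-complete.

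## 1 Introduction

A nondeterministic process can be read as a specification whose implementations are the deterministic processes obtained by resolving its choices. These are its *possible worlds*, and two processes are possible-worlds equivalent if they have the same ones [18]. In the linear-time branching-time spectrum this relation lies between ready simulation equivalence and ready trace equivalence [5].

Lange, Lozes and Vargas Guzmán [8] proposed to treat the spectrum uniformly through *defining formulas*. Their logic combines the higher-dimensional μ-calculus [12] with the higher-order fixpoint logic HFL [17], and is now known as polyadic HFL, or PHFL. They define both neighbours of possible-worlds equivalence in it. Their conclusion lists possible-worlds equivalence among the relations that should be definable without particular difficulty.

In this paper we show that this is right for image-finite systems and wrong for countable ones, given at least two actions. The failure is stronger than the absence of one formula. Let $Q$ be any countable process with uncountably many worlds; two states are enough for this. We construct countable processes $P^+$ and $P^-$ such that $P^+$ is equivalent to $Q$, $P^-$ is not, and no formula of any order or dimension distinguishes $(P^+,Q)$ from $(P^-,Q)$. It follows that no relation between possible-worlds equivalence and infinite-trace equivalence is definable on countable systems. For finite $Q$ we prove a converse and determine the least order of a one-dimensional characteristic formula.

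Later work on PHFL has concentrated on finite systems. The journal version [9] of [8] identifies fragments with model checking in polynomial time and in polynomial space. Order $k$ captures bisimulation-invariant $k$-EXPTIME [12, 7, 1], and there are corresponding results for space [2]. So finite systems cannot show that a bisimulation-invariant equivalence of elementary complexity lies outside the logic.

The closest work on infinite systems concerns the analytical hierarchy. Tsukada [16] locates first-order and higher-order fixpoint arithmetic in it. We need a $\Sigma^1_2$ upper bound of this kind; we include a proof, but claim no novelty for the bound. Sistla [14] and Finkel [4] prove $\Pi^1_2$-completeness for inclusion and universality of infinite behaviours. Comparing such bounds rules out one formula at a time, as in Proposition 15. It does not give an indistinguishable pair, because a property determined by infinitely many formulas can have any complexity. Our main construction instead builds a process that refers to the first repetition in a transfinite sequence of theories.

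Sect. 2 introduces possible worlds, and Sect. 3 recalls the logic and provides certificates for its formulas. Sect. 4 treats the cases in which formulas exist. Sect. 5 constructs the indistinguishable processes, and Sect. 6 lists open questions.

## 2 Possible Worlds

Fix a finite set $Act$ of actions containing two distinct actions $a,b$. Processes are states of labelled transition systems (LTS) over $Act$. We write $I(P)$ for the set of initial actions of $P$ and $P{\cdot}c$ for its set of $c$-successors. A process is *finite* or *countable* if its reachable part is. It is *image-finite* if every reachable process has finitely many successors.

A possible world of $P$ is a deterministic process that is ready simulated by $P$ [5]. Deterministic processes are determined up to bisimilarity by their traces, so we use the following concrete form.

A *world* is a nonempty prefix-closed set $w\subseteq Act^*$. We also regard it as a tree-shaped process with root $\varepsilon$. Its subtree at $u\in w$ is $w/u=\{u' : uu'\in w\}$. A *run* of $P$ on $w$ is a map $\rho$ from $w$ to processes such that

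$$\rho(\varepsilon)=P,\qquad I(\rho(u))=\{c: uc\in w\},\qquad \rho(u)\xrightarrow{c}\rho(uc)\ \text{ for } uc\in w .$$

Let $PW(P)$ be the set of worlds on which $P$ has a run. Then $P\sim_{\mathsf{pw}}Q$ means $PW(P)=PW(Q)$. For a set $U$ of processes, $U{\cdot}c$ and $PW(U)$ denote the corresponding unions. Two facts are immediate.

- **(W1)** $w\in PW(P)$ iff $I(w)=I(P)$ and $w/c\in PW(P{\cdot}c)$ for all $c\in I(P)$.
- **(W2)** Every finite or infinite path from $P$ is part of a run, since successors off the path can be chosen arbitrarily. In particular $PW(P)\neq\emptyset$.

Finite parts of worlds are described by *observations*. An observation is $\top$ or, inductively, a pair $(A,(o_c)_{c\in A})$ with $A\subseteq Act$ and observations $o_c$. Every process has $\top$. A process $P$ has $(A,(o_c)_{c\in A})$ if $I(P)=A$ and, for each $c\in A$, some member of $P{\cdot}c$ has $o_c$. By induction, using (W1) and (W2), $P$ has an observation iff one of its worlds has it. For a world $w$, put $o_0(w)=\top$ and $o_{n+1}(w)=(I(w),(o_n(w/c))_{c\in I(w)})$.

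**Lemma 1.** *Let $Q$ be image-finite. Then $w\in PW(Q)$ iff $Q$ has $o_n(w)$ for all $n$. Hence, for any $P$, we have $PW(P)\subseteq PW(Q)$ iff $Q$ has every observation that $P$ has.*

*Proof.* $Q$ has $o_n(w)$ iff it has a partial run on the words of length at most $n$ in $w$, with the condition on initial actions imposed at depths below $n$. There are finitely many such partial runs for each $n$, so König's Lemma gives the first claim. The second follows from the first and the remark above. ∎

A *context* is a pair $C=(w,u)$ of a world $w$ and a nonempty word $u\in w$, its *hole*. The world $C[v]$ results from $w$ by replacing the subtree at $u$ with $v$. The context *leads from $P$ to $P'$* if some run of $P$ on $w$ has $P'$ at $u$. In that case $v\mapsto C[v]$ injects $PW(P')$ into $PW(P)$. By (W2), a process therefore has at least as many worlds as any process reachable from it. Contexts $C,C'$ are *incompatible* if $C[v]\ne C'[v']$ for all $v,v'$.

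A *splitting scheme* for $P$ consists of processes $P_s$ for $s\in\{0,1\}^*$, with $P_\varepsilon=P$, and incompatible contexts $C_{s0},C_{s1}$ leading from $P_s$ to $P_{s0}$ and $P_{s1}$ respectively. For $x=x_0x_1\ldots\in2^\omega$ let

$$e_s(x)=C_{sx_0}[\,C_{sx_0x_1}[\,\cdots]\,],\qquad e=e_\varepsilon .$$

The first $n$ contexts fix all words of length at most $n$, so this limit exists. The runs of the contexts combine to a run of $P_s$ on it. Thus $e$ maps $2^\omega$ into $PW(P)$. It is injective by incompatibility, and continuous for the product topology on $2^{Act^*}$.

**Lemma 2.** *A countable process has uncountably many worlds iff it has a splitting scheme.*

*Proof.* One direction follows from the injectivity of $e$. For the other, call a process *rich* if it has uncountably many worlds, and let $P$ be countable and rich.

Consider the worlds of $P$ that have a run with no rich process at depth $n$, for some $n$. Such a world is determined by its words of length at most $n$ and by finitely many worlds of non-rich processes reachable from $P$. So there are only countably many of them.

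Take two other worlds $w\ne w'$ of $P$, differing on a word of length $n$, say. Runs on them have rich processes at nodes $u$ and $u'$ of depth $n+1$. Then $(w,u)$ and $(w',u')$ are incompatible contexts leading from $P$ to rich processes. Iterating this step gives a scheme. ∎

## 3 The Higher-Order Higher-Dimensional μ-Calculus

### 3.1 Syntax and Semantics

Fix a dimension $d\ge1$. Types are built with $\to$ from a ground type $\mathsf{Pr}$. Formulas are the simply typed terms of the grammar

$$\Phi::=\top\mid\bot\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\langle c\rangle_i\Phi\mid[c]_i\Phi\mid\{\sigma\}\Phi\mid x\mid\lambda x.\Phi\mid\Phi\,\Phi\mid\mu x.\Phi\mid\nu x.\Phi .$$

Here $1\le i\le d$, $\sigma$ maps $\{1,\dots,d\}$ to itself, and $x$ comes from a countable set of typed variables. The Boolean operators, the modalities and $\{\sigma\}$ are used at ground type.

Over an LTS, $\mathsf{Pr}$ denotes the lattice of sets of $d$-tuples of processes. A function type denotes the lattice of monotone functions, in which suprema and infima are pointwise. Modalities with index $i$ move the $i$-th component. The formula $\{\sigma\}\Phi$ holds at $\bar P=(P_1,\dots,P_d)$ if $\Phi$ holds at $\bar P\sigma=(P_{\sigma(1)},\dots,P_{\sigma(d)})$. The type $\mathsf{Pr}$ has order 0, and $\tau\to\tau'$ has order $\max(1+\mathrm{ord}\,\tau,\mathrm{ord}\,\tau')$. The *order* of a formula is the largest order of the type of a subformula.

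This presentation differs from [8] in two ways.

- We include the operators $\{\sigma\}$, as in [12, 7]. This strengthens the lower bounds, and our explicit formulas do not use them.
- We omit negation and non-monotone types. Lozes [10, Cor. 5] proves that every closed HFL formula of ground type is equivalent, over all LTS, to one without them. This applies here because a $d$-dimensional formula is an HFL formula over the LTS of $d$-tuples, with an action for each pair $(c,i)$ and each $\sigma$.

In particular, closed ground formulas can still be negated. Their truth is invariant under bisimilarity [17], so it depends only on the reachable part of the LTS.

For $d\geq2$ we write $(P,Q)\models\Phi$ if $\Phi$ holds at $(P,Q,\dots,Q)$. Other initial placements of $P$ and $Q$ can be expressed with $\{\sigma\}$. The formula $\Phi$ *defines* a relation on a class of processes if it holds of exactly the related pairs from that class. A *characteristic formula* for $Q$ on a class is a formula of dimension 1 that holds of exactly those $P$ in the class with $P\sim_{\mathsf{pw}}Q$.

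Finite systems of fixpoint equations abbreviate nested fixpoints as usual. We write $\mathsf{ready}_i(A)$ for $\bigwedge_{c\in A}\langle c\rangle_i\top\wedge\bigwedge_{c\notin A}[c]_i\bot$, and drop the index in dimension 1.

### 3.2 Certificates

Over a countably infinite LTS the types denote uncountable lattices. Nevertheless, truth has countable witnesses. We obtain them from the ordinal signatures of Streett and Emerson [15] and a standard logical relation.

Let $W$ be a well-ordered set. An *annotated formula* is a formula in which some binders $\mu$ carry a superscript from $W$. A *claim* is a pair $(\bar P,\Phi)$ of a tuple and a closed annotated formula of ground type. A *certificate over $W$* is a set $H$ of claims such that every $(\bar P,\Phi)\in H$ meets the following conditions, where $\vec\Theta$ is a possibly empty list of arguments.

1. $\Phi\neq\bot$. If $\Phi$ is a conjunction, $H$ contains both conjuncts at $\bar P$. If it is a disjunction, $H$ contains one disjunct at $\bar P$.
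2. If $\Phi=\langle c\rangle_i\Psi$, then $H$ contains $\Psi$ at some tuple obtained by a $c$-step in component $i$. If $\Phi=[c]_i\Psi$, it does so at all such tuples. If $\Phi=\{\sigma\}\Psi$, it contains $(\bar P\sigma,\Psi)$.
3. If $\Phi=(\lambda x.\Psi)\,\Theta\,\vec\Theta$, then $(\bar P,\Psi[\Theta/x]\,\vec\Theta)\in H$.
4. If $\Phi=(\nu x.\Psi)\,\vec\Theta$, then $(\bar P,\Psi[\nu x.\Psi/x]\,\vec\Theta)\in H$.
5. If $\Phi=(\mu x.\Psi)\,\vec\Theta$, then $(\bar P,(\mu^\xi x.\Psi)\,\vec\Theta)\in H$ for some $\xi\in W$.
6. If $\Phi=(\mu^\xi x.\Psi)\,\vec\Theta$, then $(\bar P,\Psi[\mu^\zeta x.\Psi/x]\,\vec\Theta)\in H$ for some $\zeta<\xi$.

**Lemma 3.** *A closed ground formula $\Phi$ without annotations holds at $\bar P$ iff $(\bar P,\Phi)$ belongs to some certificate.*

*Proof.* "Only if." Interpret $\mu^\xi$ by the approximant $f^\xi=\sup_{\zeta<\xi}f(f^\zeta)$ of the function $f$ given by its body. This is monotone in $f$, so annotated formulas have values in the same lattices as ordinary ones. Let $\kappa$ be a cardinal larger than all these lattices, and let $W=\kappa+1$. Then $f^\kappa$ is always the least fixpoint. Since suprema are pointwise, the set of all true claims is a certificate.

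"If." Given $H$, define a relation $\lhd$ between closed annotated formulas and values of the same type, by induction on the type. Let $\Psi\lhd g$ hold if, for all $\Theta_1\lhd g_1,\dots,\Theta_m\lhd g_m$ that make $\Psi\,\Theta_1\cdots\Theta_m$ ground, and all $\bar P$,

$$(\bar P,\Psi\,\Theta_1\cdots\Theta_m)\in H\quad\text{implies}\quad \bar P\in g(g_1)\cdots(g_m).$$

For fixed $\Psi$, the set of such $g$ is upward closed and closed under arbitrary infima.

Let $\theta$ substitute closed annotated formulas for variables, and let $\eta$ be an environment with $\theta(x)\lhd\eta(x)$ for all free variables $x$ of an unannotated formula $\Psi$. We show $\Psi\theta\lhd[\![\Psi]\!]_\eta$ by induction on $\Psi$. Variables and applications are immediate. Conditions 1–3 handle the Boolean operators, the modalities, $\{\sigma\}$ and $\lambda$.

Now consider a fixpoint formula with variable $x$ and body $\Psi_0$. Put $f(g)=[\![\Psi_0]\!]_{\eta[x\mapsto g]}$, and let $\Psi_1$ be $\Psi_0$ with $\theta$ applied to its free variables other than $x$. The induction hypothesis says that

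$$\Theta\lhd g\quad\text{implies}\quad\Psi_1[\Theta/x]\lhd f(g).\tag{1}$$

For $\mu$, let $g$ be the least fixpoint of $f$. Condition 6 and (1) give $\mu^\xi x.\Psi_1\lhd g$ by induction on $\xi$. Condition 5 then gives $\mu x.\Psi_1\lhd g$.

For $\nu$, let $g$ be the least value with $\nu x.\Psi_1\lhd g$. Condition 4 and (1) give $\nu x.\Psi_1\lhd f(g)$. Hence $g\le f(g)$, so $g$ lies below the greatest fixpoint of $f$. Upward closure finishes this case.

In particular $\Phi\lhd[\![\Phi]\!]$, as required. ∎

We use standard facts from descriptive set theory [6]. The $\mathbf\Sigma^1_2$ sets are the projections of co-analytic sets. They include the co-analytic sets and are closed under countable unions, countable intersections and continuous preimages. Each $y\in2^\omega$ represents a binary relation $\le_y$ on $\mathbb N$. We say that $y$ *codes* the ordinal $\gamma$ if $\le_y$ is a reflexive well-order of type $\gamma$ on its field. The set of codes of ordinals is $\Pi^1_1$, hence co-analytic. An LTS whose states are natural numbers, together with a tuple of states, is likewise represented by an element of $2^\omega$.

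**Corollary 4.**

(a) *For every closed ground formula, the set of representations of countable LTS with a tuple satisfying it is $\Sigma^1_2$, without parameters.*

(b) *Let the state set of an LTS $\mathcal T$ be the union of an increasing chain $(S_\alpha)_{\alpha<\omega_1}$ of countable sets that is continuous at limits, and let $P,Q\in S_0$. For unboundedly many $\alpha<\omega_1$, the pair $(P,Q)$ satisfies the same formulas in $\mathcal T$ and in the subsystem induced by $S_\alpha$.*

*Proof.* In every dimension, take the certificate of all true claims, and fix a witnessing state or ordinal wherever conditions 2, 5 and 6 ask for one. Suppose that a set $S'$ of states and a set $W'$ of ordinals contain the witnesses of all true claims that mention only elements of $S'$ and $W'$. Then these claims form a certificate over $W'$ for the subsystem induced by $S'$. Note also that only countably many claims can be formed from countably many states and ordinals.

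(a) If the LTS is countable, let $S'$ contain all states. Adding witnesses in $\omega$ rounds produces a countable $W'$ as above. So truth is equivalent to the existence of a code of an ordinal and a certificate over it that contains the given claim. Conditions 1–6 are arithmetical in these data, which gives a $\Sigma^1_2$ definition.

(b) Start from any $S_\beta$. In each of $\omega$ rounds, add all required witnesses and enlarge the set of states to a later member of the chain. By continuity, the resulting set of states is some $S_\alpha$ with $\beta<\alpha<\omega_1$. By Lemma 3, every formula true of $(P,Q)$ in $\mathcal T$ is true in the induced subsystem. The converse follows by negation. ∎

## 4 Possible Worlds as Formulas

### 4.1 Image-Finite Processes

The formulas for trace-like equivalences in [8] enumerate words by modifying the arguments of a recursive function. Observations are trees, and we enumerate them with continuations. In dimension 2, let $G$ have type $\mathsf{Pr}\to\mathsf{Pr}\to\mathsf{Pr}$, and put

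$$\mathsf{Enum}=\mu\mathcal F.\lambda G.\ \ G\,\top\,\bot\ \vee\bigvee_{A=\{c_1,\dots,c_k\}\subseteq Act}\mathcal F\Big(\lambda X_1,Y_1.\ \cdots\ \mathcal F\big(\lambda X_k,Y_k.\ G\ \mathsf{has}_A\ \mathsf{lacks}_A\big)\cdots\Big),$$

where

$$\mathsf{has}_A=\mathsf{ready}_1(A)\wedge\bigwedge_{j=1}^k\langle c_j\rangle_1X_j,\qquad \mathsf{lacks}_A=\neg\mathsf{ready}_2(A)\vee\bigvee_{j=1}^k[c_j]_2Y_j .$$

For $A=\emptyset$ the disjunct is just $G\ \mathsf{has}_A\ \mathsf{lacks}_A$. Let $\Phi_{\mathsf{pw}}=\mathsf{Enum}\,(\lambda X,Y.\,X\wedge Y)$, and let $\Phi'_{\mathsf{pw}}$ be the same formula with the two components exchanged.

**Theorem 5.** *The formula $\neg\Phi_{\mathsf{pw}}\wedge\neg\Phi'_{\mathsf{pw}}$, of order 2 and dimension 2, holds of two arbitrary processes iff they have the same observations. It defines $\sim_{\mathsf{pw}}$ on image-finite processes.*

*Proof.* For an observation $o$, let $X_o$ be the set of pairs whose first component has $o$, and $Y_o$ the set of pairs whose second component lacks $o$. For a set $\mathcal O$ of observations, put $\mathcal F_{\mathcal O}(G)=\bigcup_{o\in \mathcal O}G(X_o)(Y_o)$.

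The body of $\mathsf{Enum}$ maps $\mathcal F_{\mathcal O}$ to $\mathcal F_{\mathcal O'}$, where $\mathcal O'$ consists of $\top$ and all $(A,(o_c)_{c\in A})$ with every $o_c\in \mathcal O$. The iteration starts at $\mathcal F_\emptyset$. After $\omega$ steps it reaches the functional for the set of all observations, which is a fixpoint. Hence $(P,Q)\models\Phi_{\mathsf{pw}}$ iff $P$ has an observation that $Q$ lacks. The second statement follows from Lemma 1. ∎

### 4.2 Finite Processes

If $Q$ is finite, one of the two inclusions needs no functions. For a set $U$ of states of $Q$ and $A\subseteq Act$, let $U_A=\{q\in U: I(q)=A\}$. Consider the one-dimensional equations $X_\emptyset=\top$ and, for $U\neq\emptyset$,

$$X_U=\bigvee_{A\subseteq Act}\ \bigvee_{f:U_A\to A}\Big(\mathsf{ready}(A)\wedge\bigwedge_{c\in A}\langle c\rangle X_{f^{-1}(c)\cdot c}\Big).$$

**Lemma 6.** *In the least solution over any LTS, $X_U=\{P: PW(P)\not\subseteq PW(U)\}$.*

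*Proof.* By (W1), a world $w$ with $I(w)=A$ lies outside $PW(U)$ iff there is $f:U_A\to A$ with $w/c\notin PW(f^{-1}(c){\cdot}c)$ for all $c\in A$. Together with (W2), this shows that the stated sets form a solution. So they contain the least one.

Conversely, let $w\in PW(P)\setminus PW(U)$. By Lemma 1 and the finiteness of $U$, there is an $n$ such that no member of $U$ has $o_n(w)$. We show by induction on $n$ that this puts $P$ into $X_U$ in the least solution. If $n=0$, then $U=\emptyset$. Otherwise let $A=I(w)$. Each $q\in U_A$ has an action $f(q)\in A$ such that no $f(q)$-successor of $q$ has $o_{n-1}(w/f(q))$. For each $c\in A$, apply the induction hypothesis to the set $f^{-1}(c){\cdot}c$ and a $c$-successor of $P$ that has the world $w/c$. ∎

**Theorem 7.** *Deciding $\sim_{\mathsf{pw}}$ on finite processes is EXPTIME-complete.*

*Proof.* For processes with at most $n$ states, the equations above can be solved by iteration in time $2^{O(n)}$. This decides each of the two inclusions.

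For hardness we use Seidl's theorem that language equivalence of nondeterministic automata on finite trees is EXPTIME-complete [13]. By a standard encoding we may assume that the trees are unlabelled and binary, with top-down rules $q\to(q_1,q_2)$ and $q\to\mathsf{leaf}$. Emptiness is decidable in polynomial time. So we may also assume that both languages are nonempty and that every state accepts some tree.

Turn an automaton $\mathcal A$ into an LTS whose states are its rules. A rule $q\to(q_1,q_2)$ has $a$-transitions to all rules for $q_1$ and $b$-transitions to all rules for $q_2$. Leaf rules have no transitions. A new state $P_{\mathcal A}$ has $a$-transitions to all rules for initial states.

The finite worlds of $P_{\mathcal A}$ are exactly the accepted trees, prefixed by $a$. Thus $P_{\mathcal A}\sim_{\mathsf{pw}}P_{\mathcal B}$ implies that the languages are equal. Conversely, every state of the LTS has a finite world, so every observation of $P_{\mathcal A}$ is an observation of one of its finite worlds. Equal languages therefore give equal observations, and Lemma 1 applies. ∎

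On finite LTS, each formula of order 0 can be evaluated in polynomial time [12]. Each bisimulation-invariant EXPTIME query is definable at order 1, in some dimension and using $\{\sigma\}$ [7]. Since $\mathrm P\neq\mathrm{EXPTIME}$, we obtain the following.

**Corollary 8.** *If all dimensions are allowed, the least order of a formula defining $\sim_{\mathsf{pw}}$ on finite processes is 1. No fragment with model checking in polynomial space contains such a formula, unless PSPACE = EXPTIME.*

### 4.3 Processes with Countably Many Worlds

We now let $P$ be arbitrary and keep $Q$ finite. Lemma 6 expresses $PW(P)\subseteq PW(Q)$ at order 0. The reverse inclusion can be expressed when the worlds of $Q$ can be listed. The structural part of the next proof is a simple case of Niwiński's analysis of countable regular tree languages [11].

**Theorem 9.** *Let $Q$ be a finite process.*

(a) *If $PW(Q)$ is finite, then $Q$ has a characteristic formula of order 0 on all processes.*

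(b) *If $PW(Q)$ is countably infinite, then $Q$ has a characteristic formula of order 1 on all processes, but none of order 0, even on countable processes.*

*Proof.* Write $\|w\|=\{P:w\in PW(P)\}$. Call $w$ *regular* if it has finitely many distinct subtrees. For regular $w$, the set $\|w\|$ is defined by a formula $\chi_w$ of order 0. It is given by the greatest solution of the equations

$$Y_v=\mathsf{ready}(I(v))\wedge\bigwedge_{c\in I(v)}\langle c\rangle Y_{v/c},$$

where $v$ ranges over the subtrees of $w$.

If a finite process has finitely many worlds, then all of them are regular. Indeed, their subtrees are worlds of reachable processes, and each of these has finitely many worlds. So (a) follows from Lemma 6 and the formula $\bigwedge_{w\in PW(Q)}\chi_w$.

*Upper bound in (b).* Let $q$ be reachable from $Q$, let $X$ be a ground variable, and let $\Theta$ be a ground formula of order at most 1, possibly with further free variables. We construct a formula $\mathsf{All}_qX.\Theta$ of order at most 1 that denotes the intersection of the values of $\Theta$ at $X=\|w\|$, over all $w\in PW(q)$. Then $\mathsf{All}_QX.X$ expresses $PW(Q)\subseteq PW(P)$, and Lemma 6 supplies the other inclusion.

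We use induction on the number of states reachable from $q$, including $q$ itself. All new variables are fresh. If $q$ has a single world $w$, take $\Theta[\chi_w/X]$. If $q$ lies on no cycle and $I(q)=\{c_1,\dots,c_k\}$, then by (W1) we can take

$$\bigwedge_{q_1\in q\cdot c_1,\ \dots,\ q_k\in q\cdot c_k}\mathsf{All}_{q_1}X_1.\cdots\mathsf{All}_{q_k}X_k.\ \Theta\Big[\big(\mathsf{ready}(I(q))\wedge\textstyle\bigwedge_j\langle c_j\rangle X_j\big)\big/X\Big].$$

In the remaining case $q$ lies on a cycle and has at least two worlds. Let $M$ be its strongly connected component. Every $p\in M$ has at least two worlds and at most countably many. In particular, no two incompatible contexts lead from $p$ to $p$, since repeating them would give a splitting scheme.

For each $p\in M$, fix an action $c_p$ that labels a transition from $p$ into $M$. For any other $c\in I(p)$, the set $PW(p{\cdot}c)$ consists of a single world $v_{p,c}$. Otherwise, take a run containing a cycle from $p$ to $p$ that begins with $c_p$; varying the subtree at $c$ would give two incompatible contexts from $p$ to $p$. It follows that $v_{p,c}$ is regular and that $p{\cdot}c$ is disjoint from $M$.

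Let $C_p$ be the context with its hole at $c_p$ and the subtrees $v_{p,c}$ at the other actions of $I(p)$. By (W1),

$$\mathsf{step}_p(Y)=\mathsf{ready}(I(p))\wedge\langle c_p\rangle Y\wedge\bigwedge_{c\in I(p)\setminus\{c_p\}}\langle c\rangle\chi_{v_{p,c}}$$

maps $\|v\|$ to $\|C_p[v]\|$.

In a run of $q$, the nodes labelled by states of $M$ form a single path from the root. All infinite paths in $M$ from $q$ yield the same world $w_q$. If two of them did not, we could cut them beyond a difference and continue both within $M$ back to $q$, obtaining incompatible contexts from $q$ to $q$. Choosing an ultimately periodic path shows that $w_q$ is regular.

Hence $PW(q)$ consists of $w_q$ and the worlds $C_{p_0}[\cdots C_{p_n}[v]\cdots]$, where $q=p_0,\dots,p_n$ is a path in $M$ and $v\in PW((p_n{\cdot}c_{p_n})\setminus M)$.

Let $\Theta_q=\Theta[Y/X]$, and let $\Theta_p=\top$ for $p\ne q$. Take the greatest solution of

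$$F_p(Y)=\Theta_p\wedge\bigwedge_{p'\in M,\ p\in p'\cdot c_{p'}}F_{p'}(\mathsf{step}_{p'}(Y))\qquad(p\in M).$$

Then $F_p(Y)$ is the intersection, over all paths $q=p_0,\dots,p_n=p$ in $M$, of the value of $\Theta$ at $X=\mathsf{step}_{p_0}(\cdots\mathsf{step}_{p_{n-1}}(Y)\cdots)$. Indeed, these intersections solve the equations, and unfolding shows that every solution lies below them. So we can put

$$\mathsf{All}_qX.\Theta\ =\ \Theta[\chi_{w_q}/X]\wedge\bigwedge_{p\in M}\ \bigwedge_{p'\in (p\cdot c_p)\setminus M}\mathsf{All}_{p'}Y.\ F_p(\mathsf{step}_p(Y)).$$

*Lower bound in (b).* By (W1), some set $PW(Q{\cdot}c)$ is countably infinite. Let $P$ be a new state with a $c$-transition to each of these worlds, regarded as a process, and with the transitions of $Q$ for all other actions. Then $P$ is countable and $P\sim_{\mathsf{pw}}Q$.

A characteristic formula of order 0 would be a formula of the modal μ-calculus that holds at $P$. The verifier has a positional winning strategy in its model checking game [3]. This strategy uses at most one transition of $P$ for each diamond subformula. Deleting all unused $c$-transitions of $P$ only restricts her opponent, so the formula remains true. But now $PW(P{\cdot}c)$ is finite, so $P\not\sim_{\mathsf{pw}}Q$. ∎

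## 5 Processes that No Formula Separates

### 5.1 From Infinite Words to Possible Worlds

An *acceptor* $N$ is a rooted tree whose edges are labelled with 0 or 1. Let $L(N)\subseteq 2^\omega$ be the set of labels of its infinite branches, and let $Z$ be the countable set of sequences with finitely many 1s. We call $N$ *full* if $L(N)\cup Z=2^\omega$. Our first step is to reduce fullness to equivalence with a given process.

Fix a countable process $Q$ with uncountably many worlds. By (W1) there is an action $c$ such that some $c$-successor of $Q$ has uncountably many worlds. Fix a splitting scheme for this successor, by Lemma 2. Let

$$D=PW(Q{\cdot}c),\qquad K=e(2^\omega)\subseteq D .$$

The set $K$ is compact, hence closed. We replace the $c$-successors of $Q$ by two families of processes. The first provides the worlds outside $K$, and the second lets $N$ select worlds inside $K$.

*The family $\mathcal D$.* Let $v\in D\setminus K$, and take a run of a member of $Q{\cdot}c$ on $v$. Since $K$ is closed, there is an $n\geq1$ such that no world in $K$ agrees with $v$ on all words of length at most $n$. Cut the tree $v$ at depth $n$, and replace each node of that depth by the process that the run assigns to it. The resulting process has $v$ as a world, and all its worlds lie in $D\setminus K$.

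Each such process is given by a finite tree and finitely many states of $Q$, so only countably many arise. Let $\mathcal D$ consist of them and of the deterministic processes $e(x)$ for $x\in Z$. Then

$$PW(\mathcal D)=(D\setminus K)\cup e(Z).\tag{2}$$

*The family $\mathcal R_N$.* Let $\pi$ be a node of $N$ other than the root, and let $s$ label the path to it. The process $R_\pi$ is the root of a fresh copy of the tree of the context $C_s$, with the subtree at the hole removed. The transition that entered the hole is replaced by equally labelled transitions to

- $R_{\pi'}$, for every child $\pi'$ of $\pi$, and
- the deterministic process $e_s(0^\omega)$.

Let $\mathcal R_N$ consist of the processes $R_\pi$ for the children $\pi$ of the root.

A run from $\mathcal R_N$ has choices only at the holes. If it follows an infinite branch of $N$ with label $x$, its world is $e(x)$. If it takes the second kind of transition after a path with label $s$, its world is $e(s0^\omega)$. Thus

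$$e(L(N))\subseteq PW(\mathcal R_N)\subseteq e(L(N)\cup Z).\tag{3}$$

Let $Q[N]$ be a new state with $c$-transitions to all members of $\mathcal D\cup\mathcal R_N$, and with the transitions of $Q$ for all other actions.

**Lemma 10.** *$PW(Q[N])\subseteq PW(Q)$, with equality iff $N$ is full.*

*Proof.* By (2) and (3), $PW(Q[N]{\cdot}c)=(D\setminus K)\cup e(L(N)\cup Z)$. This is a subset of $D$. As $e$ is injective, it equals $D$ iff $N$ is full. The processes $Q$ and $Q[N]$ have the same initial actions, and the same successors under all actions other than $c$. Every member of $D$ is the subtree at $c$ of some world of $Q$. The claim now follows from (W1). ∎

The LTS containing $Q$ and $Q[N]$ consists of a fixed countable part and countably many states for each node of $N$. Restricting $N$ to a subtree with the same root restricts this LTS to an induced subsystem.

### 5.2 A Self-Referential Acceptor

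We will define acceptors indexed by countable ordinals. By Corollary 4(b), two of the resulting processes satisfy the same formulas. The aim is to make the acceptors become full exactly at the first ordinal where such a repetition occurs. Since that ordinal depends on the acceptors themselves, we introduce a parameter $r$ and diagonalise over it, as in Kleene's recursion theorem.

Through a fixed enumeration, each $r\in2^\omega$ represents a set $B_r$ of triples of finite sequences. Write $x|n$ for the prefix of $x$ of length $n$, and let

$$\mathsf{An}_r=\{(r',x)\in2^\omega\times2^\omega:\ \exists f\in\mathbb N^\omega\ \forall n\ge1.\ (r'|n,\,x|n,\,f|n)\in B_r\}.$$

By the tree representation of analytic sets [6], every analytic subset of $2^\omega\times 2^\omega$ equals $\mathsf{An}_r$ for some $r$. From $x\in2^\omega$ we extract two sequences, $x^0(n)=x(3n)$ and $x^1(n)=x(3n+1)$. The remaining bits of $x$ will serve to avoid $Z$.

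Let $O$ be a set with a binary relation $<$, for instance an ordinal. The acceptor $N(r,O)$ has a root and, for every $n\ge1$ and $s\in\{0,1\}^n$, two kinds of nodes:

- $(0,s,f)$ with $f\in\mathbb N^n$, provided that $(r|k,s|k,f|k)\in B_r$ for $1\le k\le n$;
- $(1,s,g)$ with $g\in O^n$, provided that $g(i)<g(j)$ for all distinct $i,j<n$ such that $s$, read as a prefix of $x$, already asserts $i\le_{x^0}j$.

The parent of a node is obtained by deleting the last entry of both sequences, and is the root if $n=1$. The edge into a node is labelled with the last bit of $s$.

Hence $x\in L(N(r,O))$ iff at least one of the following holds.

- **(A)** $(r,x)\in\mathsf{An}_r$.
- **(B)** There is $g:\mathbb N\to O$ with $g(i)<g(j)$ whenever $i\ne j$ and $i\le_{x^0}j$.

If $O$ is an ordinal $\alpha\ge1$ and $x^0$ codes an ordinal $\gamma$, then (B) holds iff $\gamma\le\alpha$.

**Theorem 11.** *Let $Q$ be a countable process with uncountably many worlds. There are countable processes $P^+$ and $P^-$ with*

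$$PW(P^-)\subsetneq PW(P^+)=PW(Q)$$

*such that $(P^+,Q)$ and $(P^-,Q)$ satisfy the same formulas of every order and every dimension.*

*Proof.* Let $\mathrm{th}(r,O)$ be the set of all formulas satisfied by $(Q[N(r,O)],Q)$. It depends on $O$ only up to isomorphism.

*Step 1: the theories repeat.* Fix $r$. Every node of $N(r,\omega_1)$ mentions finitely many ordinals, and $N(r,\alpha)$ is the subtree of those nodes that mention only ordinals below $\alpha$. So the systems for $\alpha<\omega_1$ form a continuous chain of countable induced subsystems, whose union is the system for $\omega_1$. By Corollary 4(b), $\mathrm{th}(r,\alpha)=\mathrm{th}(r,\omega_1)$ for unboundedly many $\alpha<\omega_1$. Therefore

$$\gamma(r)=\min\{\gamma:\ \mathrm{th}(r,\gamma)=\mathrm{th}(r,\alpha)\text{ for some }\alpha\text{ with }1\le\alpha<\gamma\}$$

exists and is countable.

*Step 2: describing the first repetition.* We claim that

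$$S=\{(r,y):\ y\text{ codes an ordinal}\le\gamma(r)\}$$

is $\mathbf\Sigma^1_2$. For $i\in\mathbb N$, let $O_{y,i}=\{k\ne i: k\le_y i\}$, where $k<k'$ means $k\neq k'$ and $k\le_y k'$. An ordinal $\gamma$ is at most $\gamma(r)$ iff the theories $\mathrm{th}(r,\alpha)$ for $1\le\alpha<\gamma$ are pairwise distinct. So $(r,y)\in S$ iff $y$ codes an ordinal and, for all $i\ne j$ with $O_{y,i}$ and $O_{y,j}$ nonempty, there is a formula $\Phi$ with

$$\Phi\in\mathrm{th}(r,O_{y,i})\quad\text{and}\quad\neg\Phi\in\mathrm{th}(r,O_{y,j}).\tag{4}$$

The systems for $N(r,O_{y,i})$ take their states from one fixed countable set. The presence of a given state or transition depends on finitely many bits of $r$ and $y$. Thus, for each $i$, the representation of the system is a continuous function of $(r,y)$. By Corollary 4(a), condition (4) is $\mathbf\Sigma^1_2$. The quantifiers over $i$, $j$ and $\Phi$ are countable, and coding an ordinal is co-analytic. This proves the claim.

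*Step 3: choosing the parameter.* Write $S=\{(r,y):\exists z.\ (r,y,z)\in E\}$ with $E\subseteq(2^\omega)^3$ co-analytic. The set $\{(r,x):(r,x^0,x^1)\notin E\}$ is analytic, so it equals $\mathsf{An}_{r_0}$ for some $r_0$. For the acceptors $N(r_0,\alpha)$, condition (A) now reads

$$(r_0,x^0,x^1)\notin E .$$

Let $\gamma=\gamma(r_0)$, and choose $\alpha$ with $1\le\alpha<\gamma$ and $\mathrm{th}(r_0,\alpha)=\mathrm{th}(r_0,\gamma)$.

The acceptor $N(r_0,\gamma)$ is full. Indeed, if (A) fails for $x$, then $(r_0,x^0)\in S$. So $x^0$ codes an ordinal that is at most $\gamma$, and (B) holds.

The acceptor $N(r_0,\alpha)$ is not full. Let $y$ code $\gamma$. Then $(r_0,y)\in S$, so $(r_0,y,z)\in E$ for some $z$. Take $x$ with $x^0=y$, $x^1=z$ and $x(3n+2)=1$ for all $n$. Then $x\notin Z$ and (A) fails. Condition (B) fails because $\gamma>\alpha$.

Put $P^+=Q[N(r_0,\gamma)]$ and $P^-=Q[N(r_0,\alpha)]$. Both are countable, and by the choice of $\alpha$ they satisfy the same formulas when paired with $Q$. Lemma 10 gives the statement about their worlds. ∎

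### 5.3 Consequences for Defining and Characteristic Formulas

Let $Q_a$ and $Q_b$ be two states such that $Q_a$ has $a$-transitions to both and $Q_b$ has $b$-transitions to both. Each world of $Q_a$ is the set of prefixes of an infinite word in $a\{a,b\}^\omega$, and every such word occurs. Write $P\sim_\infty Q$ if $P$ and $Q$ have the same finite and infinite traces.

**Corollary 12.** *Let $\mathcal R$ be any relation on countable processes with ${\sim_{\mathsf{pw}}}\subseteq\mathcal R\subseteq{\sim_\infty}$. Membership of a pair in $\mathcal R$ is not determined by the formulas it satisfies, even if its second component is $Q_a$. In particular, no formula and no infinite Boolean combination of formulas defines $\mathcal R$.*

*Proof.* Apply Theorem 11 to $Q_a$. Then $(P^+,Q_a)\in\mathcal R$. Let $t$ be the infinite word of a world of $Q_a$ that $P^-$ lacks. If $t$ were a trace of $P^-$, then by (W2) some world of $P^-$ would contain all prefixes of $t$. That world is also a world of $Q_a$, so it would be the missing one. Hence $P^-\not\sim_\infty Q_a$, and $(P^-,Q_a)\notin\mathcal R$. ∎

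This interval contains the infinitary versions of trace, completed trace, failures, failure trace, readiness and ready trace equivalence [5]. Their finitary versions all have defining formulas in [8].

Theorems 9 and 11 together settle the existence and order of characteristic formulas for all finite processes.

**Corollary 13.** *Let $Q$ be finite. On countable processes, and also on arbitrary ones, the least order of a characteristic formula for $Q$ is as follows.*

| number of worlds of $Q$ | least order |
|---|---|
| finite | 0 |
| countably infinite | 1 |
| uncountable | no formula exists |

**Example 14.** Each case occurs with at most two states. A single state with an $a$-loop has one world. Adding an $a$-transition from it to a deadlock gives one world for each word $a^n$ with $n\geq1$ and one for $a^\omega$, so order 1 is necessary and sufficient. The process $Q_a$ has no characteristic formula.

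The proof of Theorem 11 gives no finite description of $P^+$ and $P^-$. If the counterexample may depend on the formula, simple programs suffice. By a *counter process* we mean a configuration of a finite-state machine with two counters over $\mathbb N$ that can be incremented, decremented, tested for zero, or set to an arbitrary value.

**Proposition 15.** *No single formula defines a relation between $\sim_{\mathsf{pw}}$ and $\sim_\infty$ on counter processes.*

*Proof.* Universality of real-time Büchi one-counter automata is $\Pi^1_2$-complete [4]. Encode the input letters by blocks over $\{a,b\}$ of a fixed length, so that every block stands for a letter and its last symbol is ignored. This preserves universality, and a non-universal automaton then rejects some word with infinitely many $b$s.

Given such an automaton $\mathcal A$, take as states the triples $(\kappa,k,\ell)$ of a configuration, a number and a letter. There is an $\ell$-transition from $(\kappa,k,\ell)$ to $(\kappa',k',\ell')$ whenever $\mathcal A$ can move from $\kappa$ to $\kappa'$ on $\ell$, and $\kappa$ is accepting or $k'=k-1$. There is also an $\ell$-transition to a state that has only an $a$-loop. A new state $P$ has $a$-transitions to all triples containing the initial configuration.

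Then $P$ is a counter process. Every state has exactly one initial action, so the worlds of $P$ correspond to its infinite traces. These are the words $at$ with $t$ accepted by $\mathcal A$, together with some words in $a\{a,b\}^\omega$ that have finitely many $b$s. Thus $P\sim_{\mathsf{pw}}Q_a$ if $\mathcal A$ is universal, and $P\not\sim_\infty Q_a$ otherwise.

The LTS is computable uniformly in $\mathcal A$. By Corollary 4(a), a defining formula would make universality $\Sigma^1_2$, which is impossible for a $\Pi^1_2$-complete set. ∎

## 6 Conclusion and Further Work

Possible-worlds equivalence marks a limit of the method of defining formulas. With at least two actions, it is definable on image-finite systems, but on countable systems it is not determined by all formulas together. For a finite specification and one-dimensional formulas, nothing is gained beyond order 1: either that order suffices on all processes, or no order suffices on the countable ones.

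Three questions remain. We have not determined whether the formula of Theorem 5 can be replaced by one of order 1 and dimension 2 on image-finite systems. We do not know whether the two processes of Theorem 11 can be chosen computable when $Q$ is finite. Finally, Corollary 13 does not cover infinite specifications with countably many worlds. Finitely presented ones, such as pushdown processes, are a natural next case.
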